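# INFERENCE FOR A CONDITIONAL QUANTILE AT THE FORECAST ORIGIN: AN OBSERVABLE ERROR BOUND IN PLACE OF MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the law of $Y_i$ given the past and $X_i\in[0,1]^d$ depends on $X_i$ only, with a smooth $\tau$-th quantile $\theta(X_i)$ and a positive Hölder density near it. We estimate $\theta(X_{n+1})$ by local polynomial fitting. We show that the usual normal p-value, increased by a term computed from the covariates, is asymptotically valid uniformly over all such stationary processes. Without stationarity it is valid on average over time. If the process is stationary and the covariates have a density and are α-mixing, however slowly, the added term tends to zero, and the forecast is asymptotically normal given $X_{n+1}$ with the i.i.d. bias and variance. Ergodicity is not enough for this. We obtain a confidence interval which needs no mixing and is asymptotically the i.i.d. interval in the α-mixing case.

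*Key words and phrases:* Conditional quantile, local polynomial fitting, forecasting, α-mixing process, martingale, Bahadur representation, honest confidence interval.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a stretch of a time series and let $\theta(x)$ be the conditional $\tau$-th quantile of $Y_i$ given $X_i=x$. A forecaster who has seen $X_{n+1}$ wants an estimate of $\theta(X_{n+1})$ together with an error bar. We call the time $n+1$ the forecast origin.

Chaudhuri (1991) studied the local polynomial estimator $\hat\theta(x)$ of degree $p-1$ for i.i.d. data. Honda (2000) proved its asymptotic normality for stationary processes with α-mixing coefficients $\alpha_k=O(k^{-r})$, $r>d+2+2d/p$, and obtained Bahadur representations under stronger conditions. Kong *et al.* (2010) gave uniform representations for general M-estimators, again under a mixing rate.

These results leave two difficulties for the forecaster. First, the limit laws concern a fixed $x$. The point $X_{n+1}$ depends on the sample, and it may be attracted to the places where $\hat\theta$ errs. The customary remedies are an independent copy of the process or sample splitting (see Beutner *et al.* (2021)), or a stronger type of mixing (Bosq (1998), Chapter 3). Second, a mixing rate cannot be verified from a finite sample.

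Honda singled out the case in which the past affects $Y_i$ only through $X_i$ (his Assumption 8), but his theorems need a mixing rate even there. We resolve both difficulties in this case. We assume covariates in the unit cube, the usual smoothness of $\theta$ and of the error density, a Lipschitz kernel, and a bandwidth which is a power of $n$. Let $T$ be the studentized, bias-centered error at the forecast origin. We define an index $D$ which compares histograms of the observed covariates, and we prove the following.

1. The quantities $\Phi(\pm T)+C_0D^{1/3}$ are asymptotically valid p-values, uniformly over all stationary processes in the model. The constant $C_0$ does not depend on the process. For arbitrary, possibly nonstationary covariates, the same holds for the long-run rejection frequency (Theorem 2.1).
2. In the stationary case, if the covariates have a density and $\alpha_k\to0$, then $D\to0$ in probability, and $T$ is asymptotically standard normal given $X_{n+1}$. No mixing rate and no condition on joint densities is needed (Theorem 2.2).
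3. For $p=d=1$, normality fails for some causal function of an i.i.d. sequence, so that a correction is necessary in general (Theorem 2.3).
4. There is a confidence interval which is valid in the sense of 1. Its length always lies within an arbitrarily slowly growing factor of the optimal i.i.d. rate, and it is asymptotically the i.i.d. interval in the setting of 2 (Theorem 4.1).

Several authors have avoided mixing rates in other ways. Yakowitz (1989) and Karlsen and Tjøstheim (2001) used the recurrence of Markov chains, and Laïb and Louani (2010) used ergodicity with conditions on the conditional laws of the covariates. These are results for a fixed point and a fixed process. Morvai *et al.* (1996) obtained consistent forecasts under ergodicity alone, and Han *et al.* (2023) obtained optimal prediction risks for finite Markov chains with no spectral gap. Neither gives an error distribution.

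In adaptive linear regression one assumes a stable design (Lai and Wei (1982)), changes the estimator (Deshpande *et al.* (2018)), or pays a logarithmic factor (Abbasi-Yadkori *et al.* (2011)). Our bound resembles the coverage gap of Barber *et al.* (2023) for conformal prediction. Their gap involves unknown distributions, while ours is observed.

The idea of the proof is as follows. Along a single path, the studentized errors at different $x$ have a nearly normal empirical distribution if the design is locally flat. This is related to the across-the-function coverage of Nychka (1988). The covariates can favor the bad $x$ only by being unevenly spread over short periods, and if they do so often, $D$ records it.

Section 2 contains the assumptions and the first three theorems, which are proved in Section 3. Section 4 treats confidence intervals.

## 2. Observable error bound and asymptotic normality

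Let $\{(X_i,Y_i)\}_{i\ge1}$ be a random sequence, not necessarily stationary. Let $\mathcal S_i$ be the σ-field generated by $X_1,Y_1,\dots,X_{i-1},Y_{i-1},X_i$, and put $\epsilon_i=Y_i-\theta(X_i)$. Fix $0<\tau<1$, an integer $p\ge1$, and $L\ge1$. We write $|\cdot|$ for the maximum norm on $R^d$ and the Euclidean norm on coefficient vectors, $\|\cdot\|$ for the $L^1$ norm on $[0,1]^d$, and $\Phi$ for the standard normal distribution function.

ASSUMPTION 1. $X_i\in[0,1]^d$ and $P(Y_i\le y\mid\mathcal S_i)=G(X_i,y-\theta(X_i))$, where $G(x,\cdot)$ is a distribution function with $G(x,0)=\tau$.

*Remark* 2.1. For stationary processes on this state space, Assumption 1 is Assumption 8 of Honda (2000). The covariate $X_i$ may depend on earlier covariates and responses in any way.

ASSUMPTION 2. $\theta$ is $p$ times continuously differentiable on $[0,1]^d$, and its partial derivatives of orders $0,\dots,p$ are bounded by $L$.

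ASSUMPTION 3. For $|v|\le1/L$, $G(x,v)$ has a derivative $g(x,v)$ in $v$, with
$$1/L\le g\le L,\qquad |g(x,v)-g(x',v')|\le L(|x-x'|+|v-v'|)^{1/2}.$$

Let $\mathcal P$ be the class of all laws satisfying Assumptions 1–3 for some $\theta$ and $G$. Let $\mathcal P_0$ consist of its strictly stationary members.

ASSUMPTION 4. $K$ is a nonnegative Lipschitz function on $R^d$ which vanishes outside $\{|v|\le1\}$, and $K(0)>0$. The bandwidth is $h=c_0n^{-\nu}$ with $c_0>0$ and $1/(2p+d)\le\nu<1/d$.

Put $\kappa=nh^d$ and $\ell=\lceil\log n\rceil$. Then $\kappa$ grows like a power of $n$ and $h^p=O(\kappa^{-1/2})$.

At an origin $t>n$ we use the observations $i=t-n,\dots,t-1$. Unmarked sums run over these $i$, and dependence on $n$ is suppressed. Let $\zeta(v)$ be the vector of monomials in $v\in R^d$ of degree less than $p$, starting with $1$, and let $e_1=(1,0,\dots,0)'$. Write
$$K_i=K((X_i-x)/h),\qquad \zeta_i=\zeta((X_i-x)/h),\qquad \rho(y)=y(\tau-I\{y\le0\}).$$
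Let $\hat\beta_t(x)$ minimize $\sum K_i\rho(Y_i-\zeta_i'\beta)$, with ties broken by a fixed measurable rule. The estimator of Chaudhuri and Honda is $\hat\theta_t(x)=e_1'\hat\beta_t(x)$.

Define
$$S_t(x)=\sum K_i\zeta_i\zeta_i',\qquad w_i=e_1'S_t(x)^{-1}\zeta_iK_i,\qquad B_t(x)=\sum w_i\theta(X_i)-\theta(x).$$
Thus $B_t(x)$ is the usual smoothing bias. The error density and the standard error are estimated by
$$\hat g_t(x)=\frac{\kappa^{1/5}\sum K_i\,(1-\kappa^{1/5}|Y_i-\zeta_i'\hat\beta_t(x)|)_+}{\sum K_i},\qquad
\hat\sigma_t(x)=\frac{\{\tau(1-\tau)\sum w_i^2\}^{1/2}}{\hat g_t(x)}.$$
Put
$$T_t(x)=\frac{\hat\theta_t(x)-\theta(x)-B_t(x)}{\hat\sigma_t(x)},\qquad T_t=T_t(X_t).$$
If $S_t(x)$ is singular or $\hat g_t(x)=0$, we set $\hat\sigma_t(x)=\infty$ and $T_t(x)=0$.

We now define the index. Divide $[0,1]^d$ into *coarse* cubes of side $1/\ell$. Divide these into *fine* cubes of side $\eta$, where $1/\eta$ is the smallest multiple of $\ell$ exceeding $\kappa^{1/(6d)}/h$. Put $m=\lceil n\kappa^{-2/3}\rceil$. Then
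$$\eta/h\sim\kappa^{-1/(6d)},\qquad mh^d\sim\kappa^{1/3},\qquad m\eta^d\sim\kappa^{1/6}.\tag{2.1}$$
Let $f_s$ be the histogram density of $X_s,\dots,X_{s+m-1}$ on the fine cubes. Let $\bar f_t$ be the histogram density of $X_{t-n},\dots,X_{t-1}$ on the coarse cubes. Define
$$D_t=\frac1{n-m+1}\sum_{s=t-n}^{t-m}\|f_s-\bar f_t\|\in[0,2].$$
This is a function of the covariates in the sample.

THEOREM 2.1. *Suppose Assumption* 4 *holds. There is a constant $C_0$, depending only on $K$, $p$ and $d$, with the following property. For $0<\gamma<1$ and either choice of sign, let*
$$E_t=\{\Phi(\pm T_t)+C_0D_t^{1/3}\le\gamma\}.$$
*If $J=J_n$ satisfies $J/n\to\infty$, then for every $\varepsilon>0$,*
$$\sup_{P\in\mathcal P}P\Big(\frac1J\sum_{t=n+1}^{n+J}I(E_t)>\gamma+\varepsilon\Big)\to0.\tag{2.2}$$
*Moreover,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0}P(E_{n+1})\le\gamma.\tag{2.3}$$

Using (2.3) with both signs and all $\gamma$, we obtain the following corollary.

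COROLLARY 2.1. *Suppose Assumption* 4 *holds. Along any sequence of laws in $\mathcal P_0$ for which $D_{n+1}\to0$ in probability, $T_{n+1}\xrightarrow{D}N(0,1)$.*

For α-mixing covariates we can say more. Let $S=\int K\zeta\zeta'$ and $K^*=e_1'S^{-1}\zeta K$. When $X_1$ has a density $f$, the bias and variance constants of the i.i.d. theory are, in multi-index notation,
$$B^*(x)=\sum_{\lambda_1+\dots+\lambda_d=p}\frac{\partial^\lambda\theta(x)}{\lambda!}\int v^\lambda K^*(v)\,dv,\qquad
\sigma^2(x)=\frac{\tau(1-\tau)\int (K^*)^2}{f(x)g(x,0)^2}.$$

THEOREM 2.2. *Suppose Assumptions* 1–4 *hold, the process is stationary, $X_1$ has a density $f$, and the α-mixing coefficients of $\{X_i\}$ tend to zero. Then $D_{n+1}\to0$ and*
$$\sup_z|P(T_{n+1}\le z\mid X_{n+1})-\Phi(z)|\to0\tag{2.4}$$
*in probability. Furthermore,* (2.4) *holds with $T_{n+1}$ replaced by*
$$\sqrt{nh^d}\,\{\hat\theta_{n+1}(X_{n+1})-\theta(X_{n+1})-h^pB^*(X_{n+1})\}/\sigma(X_{n+1}).\tag{2.5}$$

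The next theorem shows that $C_0$ cannot in general be zero, and that ergodicity cannot replace α-mixing in Theorem 2.2.

THEOREM 2.3. *Let $p=d=1$ and $L>1/\min(\tau,1-\tau)$, and suppose Assumption* 4 *holds. There is a process in $\mathcal P_0$ which is a causal function of an i.i.d. sequence, has $\theta=0$ and $X_1$ uniform on $[0,1]$, and satisfies along a subsequence*
$$\lim P(|T_{n+1}|>z)>2(1-\Phi(z))\qquad\textit{for every }z>0.$$

*Remark* 2.2. All our results use Assumption 1, and they concern the point $X_t$. Nothing is claimed for a preassigned $x$. We have not optimized $C_0$ or the exponent $1/3$. The latter arises in the same way as in the martingale Berry–Esseen bound of Bolthausen (1982).

## 3. Proofs

Generic constants $C,c>0$ and the symbols $O$ and $o$ are uniform in the origin and in $P\in\mathcal P$, and $n$ is taken large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$, with the same uniformity. Lemmas 3.1–3.4 use neither stationarity nor mixing.

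We use the following form of the inequality of Freedman (1975). If $\xi_i$ is $\mathcal S_{i+1}$-measurable, $E(\xi_i\mid\mathcal S_i)=0$ and $|\xi_i|\le b$, then for every $V>0$,
$$P\Big(\Big|\sum\xi_i\Big|>\ell\sqrt V+\ell^2b,\ \ \sum E(\xi_i^2\mid\mathcal S_i)\le V\Big)\le2e^{-\ell^2/2}.\tag{3.1}$$
The resulting bounds hold w.o.p. for polynomially many sums at once.

Put
$$\psi_i=\frac{\tau-I\{\epsilon_i\le0\}}{\sqrt{\tau(1-\tau)}},\qquad W_t(x)=\sum K_i\zeta_i\psi_i.$$
Given $\mathcal S_i$, $\psi_i$ has mean $0$ and variance $1$. Call $x\in[0,1]^d$ *regular for* $t$ if at most $\kappa\ell^{d+2}$ sample points lie within $2h$ of $x$ and the smallest eigenvalue of $S_t(x)$ is at least $\kappa\ell^{-2}$.

The first lemma is a Bahadur representation at regular points. It uses the identity of Knight (1998) and the convexity argument of Pollard (1991).

LEMMA 3.1. *W.o.p., for all $x$ regular for $t$ and all $x'\in[0,1]^d$ with $|x'-x|\le\eta$,*
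$$|W_t(x)|\le\kappa^{1/2}\ell^C,\qquad |W_t(x')-W_t(x)|\le\kappa^{1/2}n^{-c},\tag{3.2}$$
$$|\hat g_t(x)-g(x,0)|\le n^{-c},\qquad \Big|T_t(x)-\frac{\sum w_i\psi_i}{(\sum w_i^2)^{1/2}}\Big|\le n^{-c}.\tag{3.3}$$

PROOF. Each martingale difference below is Lipschitz in its parameters with constant $O(n)$. It is therefore enough to apply (3.1) on a grid of mesh $n^{-5}$. At the grid points used for a regular $x$, at most $\kappa\ell^{d+2}$ of the conditional variances are nonzero. The summands in (3.2) are bounded by $C$ and $C\eta/h$, respectively, and (3.2) follows.

Let $\beta^x$ be the vector of scaled Taylor coefficients of $\theta$ at $x$. It is Lipschitz in $x$, and $r_i=\theta(X_i)-\zeta_i'\beta^x=O(h^p)$ when $K_i\ne0$. Let $R=\kappa^{-1/2}\ell^{C'}$ with $C'$ large. For $|\beta|\le R$ put $u_i=\zeta_i'\beta-r_i$. Then
$$\rho(Y_i-\zeta_i'(\beta^x+\beta))-\rho(\epsilon_i)=-\sqrt{\tau(1-\tau)}\,u_i\psi_i+\Lambda_i,$$
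where $\Lambda_i=\int_0^{u_i}(I\{\epsilon_i\le v\}-I\{\epsilon_i\le0\})\,dv$. When $K_i\ne0$, Assumption 3 gives
$$|\Lambda_i|\le CR,\qquad E(\Lambda_i^2\mid\mathcal S_i)\le CR^3,\qquad E(\Lambda_i\mid\mathcal S_i)=\tfrac12g(x,0)u_i^2+O(R^2(h+R)^{1/2}).$$
By (3.1), $\sum K_i\{\Lambda_i-E(\Lambda_i\mid\mathcal S_i)\}=O(\kappa^{-1/4}\ell^C)$ w.o.p. Hence, uniformly in $|\beta|\le R$, the objective function minus $\sum K_i\rho(\epsilon_i)$ is within $O(n^{-c})$ of
$$-\sqrt{\tau(1-\tau)}\sum K_iu_i\psi_i+\tfrac12g(x,0)\sum K_iu_i^2 .$$
This quadratic is minimized at
$$\beta^*=S_t(x)^{-1}\Big\{\sqrt{\tau(1-\tau)}\,W_t(x)/g(x,0)+\sum K_i\zeta_ir_i\Big\},$$
and $|\beta^*|\le R/2$ by (3.2) and the choice of $C'$. It exceeds its minimum by at least $c\kappa\ell^{-2}|\beta-\beta^*|^2$. Convexity of the objective function now gives
$$|\hat\beta_t(x)-\beta^x-\beta^*|\le\kappa^{-1/2}n^{-c}.\tag{3.4}$$

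Replacing the residuals by $\epsilon_i$ changes $\hat g_t(x)$ by $O(\kappa^{2/5}R)$. The variable $\kappa^{1/5}(1-\kappa^{1/5}|\epsilon_i|)_+$ is bounded by $\kappa^{1/5}$, and its conditional mean is $g(x,0)+O(n^{-c})$ when $K_i\neq0$. Since $\sum K_i\ge\kappa\ell^{-2}$, (3.1) gives the first part of (3.3).

Finally $\sum w_i\zeta_i=e_1$. Hence $\sum w_ir_i=B_t(x)$ and $\sum w_i=1$, and the latter implies $\sum w_i^2\ge(\kappa\ell^{d+2})^{-1}$. The second part of (3.3) follows from the first part, (3.2) and (3.4). □

In the next two lemmas we fix an origin $s$. Put $\bar\mu(dx)=\bar f_s(x)\,dx$ and $v(x)=\kappa\bar f_s(x)$. Let $H$ be the set of $x$ with $\bar f_s(x)\ge1/\ell$ which are farther than $4h$ from the boundary of their coarse cube. Then
$$\bar\mu(H^c)\le1/\ell+8dh\ell=o(1),\qquad \kappa/\ell\le v\le\kappa\ell^d\ \text{ on }H.\tag{3.5}$$
Let $A\subset[0,1]^d$ be a nonrandom Borel set, which may depend on $n$. All the constants are independent of $A$. Let $Z$ be a standard normal variable.

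The following lemma is a central limit theorem in the variable $x$, valid along a single path.

LEMMA 3.2. *Fix a Lipschitz function $k$ which vanishes outside $[-1,1]^d$ and has $\int k^2=1$. Fix a function $\phi$ with bounded derivatives of orders* 1 *to* 4. *Put*
$$M(x)=\sum k((X_i-x)/h)\psi_i,\qquad V(x)=\sum k^2((X_i-x)/h).$$
*Then w.o.p.*
$$\int_{A\cap H}\{\phi(M/\sqrt v)-E\phi(Z)\}\,d\bar\mu\le\tfrac12\sup|\phi''|\int_H|V/v-1|\,d\bar\mu+O(n^{-c}).$$

PROOF. Let $b=\frac12\sup|\phi''|$ and
$$U(y,q)=E\phi\big(y+\sqrt{(1-q)_+}\,Z\big)-b(q-1)_+ .$$
Then $U(0,0)=E\phi(Z)$ and
$$\phi(y)\le U(y,q)+b|q-1|.\tag{3.6}$$
We have $U_q+\frac12U_{yy}\le0$ for $q\ne1$. The first three $y$-derivatives of $U$ are bounded, and $U$ and $U_{yy}$ are Lipschitz in $q$. Thus, for $|a|\le1$, Taylor's formula gives
$$U(y+a\psi_i,q+a^2)-U(y,q)\le a\psi_iU_y(y,q+a^2)+\tfrac12a^2(\psi_i^2-1)U_{yy}(y,q+a^2)+C|a|^3.\tag{3.7}$$

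Fix a coarse cube, and let $Q$ be the set of its points farther than $4h$ from its boundary. Fix one of the at most $n$ possible values $v_0\ge\kappa/\ell$ of $v$ on this cube. Apply (3.7) successively to the sample with
$$a=a_i(x)=k((X_i-x)/h)/\sqrt{v_0},\qquad y=\sum_{j<i}a_j\psi_j,\qquad q=\sum_{j<i}a_j^2,$$
and integrate over $A\cap Q$ with respect to $dx$.

The first two terms on the right give martingale differences. Since $a_i$ is supported on a set of volume $(2h)^d$, these are bounded by $Ch^d/\sqrt{v_0}$. By (3.1), their sum is w.o.p.
$$O\big(\ell^2h^d\sqrt{n/v_0}\big)=O(\ell^Ch^{d/2}).$$
The cubic terms contribute $O(\kappa v_0^{-3/2})$. Therefore
$$\int_{A\cap Q}\{U(M/\sqrt{v_0},V/v_0)-U(0,0)\}\,dx\le O(n^{-c})$$
w.o.p., simultaneously for all $Q$ and $v_0$. Take for $v_0$ the realized value, use (3.6), multiply by $\bar f_s\le\ell^d$, and sum over the cubes meeting $H$. □

Let $\mathcal E_s(z)$ be the union of those fine cubes which contain some $X_t$ with $s\le t<s+m$ and $T_t\le z$.

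LEMMA 3.3. *There is a constant $C_1$, depending only on $K$, $p$ and $d$, such that for fixed $z\in R$ and $0<a\le1$, w.o.p.*
$$\bar\mu(A\cap\mathcal E_s(z))\le\Phi(z)\bar\mu(A)+C_1(a+D_s/a^2)+o(1).$$
*The same holds with $-T_t$ in place of $T_t$.*

PROOF. In this proof the multiplicative constants $C$ and $c_1$ depend only on $K$, $p$ and $d$. Let $F$ be the fine histogram density of the whole sample at origin $s$. It is within $O(m/n)$ in $L^1$ of the average of $f_{s-n},\dots,f_{s-m}$, so that $\|F-\bar f_s\|\le D_s+o(1)$. For $x\in H$ define
$$\omega(x)=\frac\eta h+\frac1{h^d\bar f_s(x)}\int_{|y-x|\le4h}|F(y)-\bar f_s(y)|\,dy .$$
By Fubini's theorem,
$$\int_H\omega\,d\bar\mu\le8^dD_s+o(1).\tag{3.8}$$

At most $v(x)(8^d+\omega(x))$ sample points lie within $3h$ of $x$. Moving a point inside its fine cube changes $(X_i-x)/h$ by at most $\eta/h$. Hence, for each fixed Lipschitz function $k$ vanishing outside $[-1,1]^d$,
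$$\Big|\frac1{v(x)}\sum k((X_i-x)/h)-\int k\Big|\le C_k\,\omega(x),\qquad x\in H.\tag{3.9}$$

The samples at the origins $s\le t<s+m$ differ only in indices belonging to $[s-n,s-n+m)\cup[s,s+m)$. Let $N'(x)$ be the number of such indices with $|X_i-x|\le3h$. By (2.1), $\int N'd\bar\mu\le C\ell^d\kappa^{1/3}$.

Call $x$ *good* if $x\in H$, $N'(x)\le\kappa^{2/5}$ and $\omega(x)\le c_1$, where $c_1$ is small. By (3.5), (3.8) and Markov's inequality,
$$\bar\mu\{x\text{ is not good}\}\le CD_s+o(1).\tag{3.10}$$

Let $x$ be good, let $s\le t<s+m$, and suppose that $X_t$ lies in the fine cube of $x$. Write $S_t^*=\sum K_i^2\zeta_i\zeta_i'$ and $S^*=\int K^2\zeta\zeta'$. Both $S$ and $S^*$ are positive definite. By (3.9), $S_t(X_t)/v(x)$ and $S^*_t(X_t)/v(x)$ are within $C\omega(x)+O(n^{-c})$ of $S$ and $S^*$, respectively. For small $c_1$ it follows that $X_t$ is regular for $t$. Likewise $x$ is regular for $s$.

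Lemma 3.1 holds w.o.p. at all $m$ origins. With the bound on $N'(x)$, it gives
$$W_t(X_t)=W_s(x)+O(\kappa^{1/2}n^{-c}),\qquad
T_t=\frac{e_1'S_t^{-1}W_t}{(e_1'S_t^{-1}S_t^*S_t^{-1}e_1)^{1/2}}(X_t)+O(n^{-c}).$$
Let $M$ be as in Lemma 3.2 with $k=K^*/\{\int(K^*)^2\}^{1/2}$. The coefficient of $W_t$ above is a smooth function of the two matrices, and we conclude that
$$\big|T_t-M(x)/\sqrt{v(x)}\big|\le C\omega(x)|W_s(x)|/\sqrt{v(x)}+O(n^{-c}).$$
Thus every good point of $\mathcal E_s(z)$ belongs to one of the sets
$$H_1=H\cap\{M/\sqrt v\le z+2a\},\qquad H_2=H\cap\{C\omega|W_s|/\sqrt v>a\}.$$

Choose a smooth $\phi$ with $I\{y\le z+2a\}\le\phi(y)\le I\{y\le z+3a\}$ and $|\phi''|\le C/a^2$. Lemma 3.2, (3.8) and (3.9) yield
$$\bar\mu(A\cap H_1)\le\Phi(z)\bar\mu(A)+3a+CD_s/a^2+o(1).$$

Next apply Lemma 3.2 with $\phi(y)=(1+y^2)^{1/2}$, with $A=[0,1]^d$, and with $k$ running over the normalized coordinates of $K\zeta$. Since $D_s\le2$, we get $\int_H|W_s|v^{-1/2}d\bar\mu\le C$. The Markov and Cauchy–Schwarz inequalities give
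$$\bar\mu(H_2)\le Ca^{-1/2}\int_H(\omega|W_s|/\sqrt v)^{1/2}d\bar\mu\le C(D_s/a)^{1/2}+o(1).$$
As $(D_s/a)^{1/2}\le a+D_s/a^2$, the last two displays and (3.10) prove the lemma. □

The next $m$ covariates may put more mass on $\mathcal E_s(z)$ than $\bar\mu$ does. The excess is at most
$$\iota_s=\|f_s-\bar f_s\|,$$
which is not observed at time $s$. The following deterministic lemma charges it to the observed index. We write ave for the average over $n<s\le n+J$.

LEMMA 3.4. *Let $J/n\to\infty$ and $\delta>0$. Uniformly over all sequences of covariates,*
$$\operatorname{ave}\ \iota_sI\{D_s\le\delta\}\le12\operatorname{ave}\ \min(D_s,\delta)+o(1).$$

PROOF. Let $\Pi$ be the operator which averages a function over each coarse cube. It is a projection and an $L^1$ contraction. At a cost of $O(m/n)$ in $\iota_t$, $D_t$ and $\delta$, we may suppose that
$$\bar f_t=\Pi\Big(\frac1n\sum_{u=t-n}^{t-1}f_u\Big),\qquad D_t=\frac1n\sum_{u=t-n}^{t-1}\|f_u-\bar f_t\|.$$
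Let $k=\lfloor n/2\rfloor$. If $|t-t'|\le k$, the two ranges of $u$ share at least $n/2$ indices. Hence
$$\|\bar f_t-\bar f_{t'}\|\le2(D_t+D_{t'}).\tag{3.11}$$
We bound $\Sigma_s=\sum_{t=s}^{s+k-1}\iota_tI\{D_t\le\delta\}$ in two ways.

Put $\Gamma=D_s+D_{s+k}$. By (3.11),
$$\sum_{u=s-n}^{s+k-1}\|f_u-\bar f_{s+k}\|\le3n\Gamma.$$
By the properties of $\Pi$, $\|\bar f_t-\bar f_{s+k}\|\le3\Gamma$ for $s\le t<s+k$. Thus $\Sigma_s\le nD_{s+k}+3k\Gamma\le3n\Gamma$.

Alternatively, let $t^*$ be the last $t\in[s,s+k)$ with $D_t\le\delta$, if there is one. For the earlier such $t$, (3.11) gives $\iota_t\le\|f_t-\bar f_{t^*}\|+4\delta$. Thus $\Sigma_s\le2+n\delta+4k\delta\le2+3n\delta$.

Together these bounds give
$$\Sigma_s\le2+3n\{\min(D_s,\delta)+\min(D_{s+k},\delta)\}.$$
Divide by $k$ and average over $s$. The boundary terms are $O(n/J)$. □

PROOF OF THEOREM 2.1. We treat the plus sign, the other being identical. Take $\varepsilon>0$ with $\gamma+2\varepsilon<1$, and put
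$$C_0=2C_1+12,\qquad\gamma'=\gamma+\varepsilon,\qquad\delta=(\gamma'/C_0)^3.$$
Note that $12\delta\le\gamma'$. For $s\le t<s+m$ we have $|D_t-D_s|=O(m/n)$. Hence $E_t$ implies
$$\Phi(T_t)\le\gamma'-C_0D_s^{1/3},$$
which is possible only if $D_s<\delta$.

In that case let $\Phi(z)$ be the smallest multiple of $\varepsilon$ exceeding $\gamma'-C_0D_s^{1/3}$, and let $a$ be the smallest multiple of $\varepsilon$ exceeding $D_s^{1/3}$. There are finitely many possible pairs $(z,a)$, so Lemma 3.3 with $A=[0,1]^d$ applies to all of them at once. Also $a+D_s/a^2\le2D_s^{1/3}+\varepsilon$.

The proportion of $t\in[s,s+m)$ with $X_t\in\mathcal E_s(z)$ equals $\int_{\mathcal E_s(z)}f_s$, which is at most $\bar\mu(\mathcal E_s(z))+\iota_s$. Since $D_s\le D_s^{1/3}$ when $D_s<\delta$, we obtain w.o.p.
$$\frac1m\sum_{t=s}^{s+m-1}I(E_t)\le(\gamma'-12D_s+\iota_s)I\{D_s<\delta\}+(C_1+2)\varepsilon.\tag{3.12}$$

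The right side is nonnegative, and the expected proportion of $s$ for which (3.12) fails is $o(1)$. Averaging over $s$ and using Lemma 3.4, we get
$$\operatorname{ave}\ I(E_s)\le\operatorname{ave}\ \big[\gamma'I\{D_s<\delta\}+12\delta I\{D_s\ge\delta\}\big]+(C_1+2)\varepsilon+o_p(1),$$
uniformly over $\mathcal P$. The first term on the right is at most $\gamma+\varepsilon$. Since $\varepsilon$ is arbitrary, (2.2) follows. Under stationarity all $E_t$ have the same probability, and (2.3) follows by taking expectations with $J=n^2$. □

Mixing enters only through the next lemma. We use Lemma 2.2 of Dehling and Philipp (1982). It states that if $U$ and $U'$ take values in a separable Hilbert space, have norms at most $b$ and $b'$, and generate σ-fields with mixing coefficient $\alpha$, then
$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le10\,\alpha\, bb'.\tag{3.13}$$

LEMMA 3.5. *Let $\{X_i\}$ be stationary with marginal law $\mu$ and $\alpha_k\to0$. Let $\mu_m$ be the empirical law of $X_1,\dots,X_m$, and fix $0<c<1$. Then, as $m\to\infty$,*
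$$E\sum_Q|\mu_m(Q)-\mu(Q)|\to0$$
*uniformly over Borel partitions $\{Q\}$ with at most $m^{1-c}$ members.*

PROOF. Discard the null cells and denote the sum by $\Delta_m$. For $j\ge0$ put $y_{Qj}=2^{-j}/\mu(Q)$. For a finite index set $B$, let $N_B(Q)$ count the $i\in B$ with $X_i\in Q$. Consider the square-summable vector
$$U(B)=\Big(y_{Qj}^{-1/2}\{1-e^{-y_{Qj}N_B(Q)}\}\Big)_{Q,j}.$$
Summing two geometric series gives $\sum_j\min(1,y_{Qj}N)^2/y_{Qj}\le4N$. Thus $U(B)$ has squared norm at most $4\,\#B$. Similarly, for $B'\subset B$, $U(B)-U(B')$ has squared norm at most $4\,\#(B\setminus B')$.

Let $\varphi_i(Q,y)=E\exp\{-y2^i\mu_{2^i}(Q)\}$ and $\chi_i=|\varphi_{i+1}-\varphi_i^2|$. Then $\chi_i(Q,y_{Qj})/y_{Qj}$ is the absolute covariance between the $(Q,j)$ coordinates of $U$ on two adjacent blocks of length $2^i$. Delete the first $q=\lfloor2^{i/2}\rfloor$ indices of the second block, change the signs of its coordinates suitably, and apply (3.13). This gives
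$$\sum_{Q,j}\frac{\chi_i(Q,y_{Qj})}{y_{Qj}}\le2^i\delta_i,\qquad\delta_i=40\alpha_q+8\cdot2^{-i/4}\to0.\tag{3.14}$$

By induction, $|\varphi_j-\varphi_0^{2^j}|\le\sum_{i<j}2^{j-i-1}\chi_i$. At $y=y_{Qj}$ we have
$$\varphi_0^{2^j}\le\exp\{-(1-e^{-y})/y\}\le e^{-1}+y/2.$$
Put $\Psi_j=\sum_Q\mu(Q)\varphi_j(Q,y_{Qj})-e^{-1}$, $j_0=\lceil(1-c)\log_2m\rceil$ and $j_1=\lfloor(1-c/2)\log_2m\rfloor$. Since $2^j\mu(Q)=1/y_{Qj}$, (3.14) yields
$$\sum_{j=j_0}^{j_1}\Psi_j\le1+\sum_{i<j_1}\delta_i=o(\log m).$$
Hence $\Psi_j\le o(1)$ for some $j\le j_1$.

Now apply the inequality
$$e^{-w}\ge e^{-1}-e^{-1}(w-1)+(1-w)_+^2/(2e)$$
to $w_Q=\mu_{2^j}(Q)/\mu(Q)$. As $\sum_Q\mu(Q)w_Q=1$ and $\Delta_{2^j}=2\sum_Q\mu(Q)(1-w_Q)_+$, we get $E\Delta_{2^j}^2\le8e\Psi_j$. Dividing $\{1,\dots,m\}$ into blocks of length $2^j$ gives
$$E\Delta_m\le E\Delta_{2^j}+2^{j+1}/m\to0.\qquad\square$$

PROOF OF THEOREM 2.2. Take $s=n+1$. By (2.1), Lemma 3.5 applies to the fine partition, and also to its refinement by any set $A$. Cube averages of $f$ converge to $f$ in $L^1$. Hence $E\|f_s-f\|\to0$. It follows that $E\|\bar f_s-f\|$, $ED_s$ and $E\iota_s$ tend to zero.

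The set $A\cap\mathcal E_s(z)$ is a union of cells of the refined partition. By stationarity and Lemmas 3.5 and 3.3,
$$\begin{aligned}
P(T_s\le z,\ X_s\in A)&\le E\,\frac1m\sum_{t=s}^{s+m-1}I\{X_t\in A\cap\mathcal E_s(z)\}\\
&\le E\bar\mu(A\cap\mathcal E_s(z))+o(1)\le\Phi(z)\mu(A)+C_1a+o(1),
\end{aligned}$$
uniformly in $A$. Choose $A=\{x:P(T_s\le z\mid X_s=x)>\Phi(z)\}$. Since $a$ is arbitrary,
$$E\{P(T_s\le z\mid X_s)-\Phi(z)\}_+\to0.$$
The same argument for $-T_s$ controls the negative part. Monotonicity in $z$ and continuity of $\Phi$ give (2.4).

For (2.5), fix $0<\varepsilon<\min(c_1,1/2)$. Consider the good points $x$ which also satisfy $\omega(x)\le\varepsilon$ and $|\bar f_s(x)-\Pi f(x)|\le\varepsilon\,\Pi f(x)$. The union of the fine cubes containing no such point has $\bar\mu$-measure $o_p(1)$. Since $E\iota_s\to0$, it contains a proportion $o_p(1)$ of $X_s,\dots,X_{s+m-1}$.

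To the remaining $X_t$ we apply (3.9), as in the proof of Lemma 3.3. We then use stationarity and the fact that $\Pi f(X_s)/f(X_s)\to1$ in probability. This shows that $X_s$ is regular for $s$ with probability tending to one, and that
$$\frac1{\kappa f(X_s)}\sum k((X_i-X_s)/h)\to\int k\quad\text{in probability}$$
for every $k$ as in (3.9). By (3.3) and Taylor's formula we obtain, at $x=X_s$,
$$\sqrt\kappa\,\hat\sigma_s/\sigma=1+o_p(1),\qquad\sum|w_i|=O_p(1),\qquad B_s=h^pB^*+o_p(h^p).\tag{3.15}$$
Thus (2.5) equals $T_s+o_p(1)$, and such a perturbation preserves (2.4). □

PROOF OF THEOREM 2.3. We first describe a rule, with an integer parameter $k$, which cuts a two-sided i.i.d. sequence of copies of $\psi_i$ into runs. After each term, the current run ends if an independent coin with success probability $1/k$ succeeds. It also ends after its $k$-th term if the sum of its terms is then at most $\sqrt k$ in absolute value. Successes occur arbitrarily far in the past, so the rule is stationary and causal.

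Let $N$ be the number of earlier terms in the run of a given index, and let $\Sigma$ be their sum. If $\Sigma_i$ denotes a sum of $i$ successive i.i.d. terms, then $P(N=i,\Sigma\in\cdot)$ is proportional to
$$(1-1/k)^i\,P\big(\Sigma_i\in\cdot\,,\ \{i<k\}\cup\{|\Sigma_k|>\sqrt k\}\big).$$
Let $k\to\infty$, and let $\mathcal W$ be a Brownian motion. By the bivariate central limit theorem and dominated convergence, $N/k$ has a limit law on $(0,\infty)$, and $\Sigma/\sqrt N$ converges in law to a variable $T^*$. The law of $T^*$ is a mixture, with positive weights, of $N(0,1)$ and of the laws of $\mathcal W_u/\sqrt u$ given $|\mathcal W_1|>1$, for $u>1$.

For $z>0$ and $u>1$, $P(|\mathcal W_u|>z\sqrt u\mid\mathcal W_1=y)$ is strictly increasing in $|y|$. Therefore
$$P(|T^*|>z)>2(1-\Phi(z))\qquad\text{for all }z>0.$$

We now use the rule at infinitely many scales. For $i\in Z$ take i.i.d. inputs $(Y_i,(U_{ij},V_{ij})_{j\ge1})$ with independent components. Here $Y_i$ is uniform on $(-\tau,1-\tau)$, $U_{ij}$ and $V_{ij}$ are uniform on $(0,1)$, and $\psi_i$ is computed from $\epsilon_i=Y_i$. Level $j$ divides $[0,1]$ into $N_j$ equal intervals, where $N_0=1$ and $N_{j-1}$ divides $N_j$.

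Suppose that each time $i$ has been assigned a uniformly distributed interval of level $j-1$. Suppose that this is done by a stationary function of the inputs before $i$, not involving the $U$ and $V$ of levels $j$ and higher. For each interval $Q$ of level $j-1$, list the times assigned to $Q$. The list is infinite in both directions by ergodicity. Cut it into runs by the rule with parameter $k_j$, using $V_{ij}$ for the coins. Assign to all members of a run the same level-$j$ subinterval of $Q$, chosen uniformly by the $U_{ij}$ of the last member of the preceding run. The new assignment again has the supposed properties.

Let $X_i$ be the limit of the nested intervals assigned to $i$. It is uniform, and it is a function of the inputs before $i$. Hence the process belongs to $\mathcal P_0$ with $\theta=0$.

It remains to choose the parameters. Fix the levels below $j$. For a large $n$ put $k_j=\lceil\kappa\ell\rceil$ and take $N_j\ge n^2$. Condition on the level-$(j-1)$ interval $Q$ of time $n+1$. The sequence of inputs along the list of $Q$ is then stationary, and the mean spacing of the list is $N_{j-1}$ (Kac (1947)). From time $n+1$ onward these inputs are i.i.d., because membership in the list is predictable. By stationarity they are i.i.d. in both directions, so the first part of the proof applies.

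As $n\to\infty$, the following events have probability tending to one.

- The earlier members of the current run lie in the sample, since they span a time $O_p(N_{j-1}k_j)=o_p(n)$. Their number lies between $\kappa$ and $\kappa\ell^2$.
- $X_{n+1}$ is farther than $2h$ from the endpoints of $Q$.
- No other run of this list has a sample point within $2h$ of $X_{n+1}$. Indeed, the expected number of runs meeting the sample is $O(n/k_j)$, and their subintervals are chosen independently. The expected number of close runs is therefore $O(N_{j-1}nh/k_j)=O(N_{j-1}/\ell)$.

On these events $X_{n+1}$ is regular, and the nonzero $K_i$ equal $K(0)+O(1/n)$. Lemma 3.1 gives $T_{n+1}=\Sigma/\sqrt N+o_p(1)$. All these estimates are uniform in the choice of the higher levels. Choose $n=n_j>n_{j-1}$ so large that the Kolmogorov distance between the laws of $T_{n+1}$ and $T^*$ is at most $1/j$, and proceed to level $j+1$. □

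## 4. Confidence intervals for arbitrary covariate processes

In this section $\nu=1/(2p+d)$, as in Honda (2000). Put $\varrho_n=n^{-p/(2p+d)}$, the optimal rate for i.i.d. data (Stone (1982), Chaudhuri (1991)). Quantities with subscript $t$ are evaluated at $x=X_t$. By Taylor's formula,
$$|B_t|\le\bar B_t=\frac{Ld^p}{p!}\sum|w_i||X_i-X_t|^p.$$
With i.i.d. data one would use the interval
$$I_t^0=\big[\hat\theta_t\pm\{\bar B_t+\Phi^{-1}(1-\gamma/2)\hat\sigma_t\}\big].$$
Theorem 2.1 leads to
$$I_t^1=\big[\hat\theta_t\pm\{\bar B_t+\Phi^{-1}(1-\gamma/2+C_0D_t^{1/3})\hat\sigma_t\}\big],$$
which we take to be the whole line if $C_0D_t^{1/3}\ge\gamma/2$ or $\hat\sigma_t=\infty$.

To keep the interval short when $D_t$ is large, we use an auxiliary forecast. It is a progressive mixture in the manner of Yang and Barron (1999), averaged over starting times as in Han *et al.* (2023). We make no claim about its computational cost.

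The class of functions in Assumption 2 contains a $\varrho_n$-net $\mathcal N$ in the supremum norm with
$$\log\#\mathcal N\le C\varrho_n^{-d/p}=Cn\varrho_n^2$$
(Kolmogorov and Tikhomirov (1959)). Put $\lambda=1/(8L^3)$. Define probability weights on $\mathcal N$ and a forecast by
$$\pi_{jt}(\vartheta)\propto\exp\Big\{-\lambda\sum_{i=j}^{t-1}\rho(Y_i-\vartheta(X_i))\Big\},\qquad
\tilde\theta_t=\frac1n\sum_{j=t-n+1}^t\ \sum_{\vartheta\in\mathcal N}\pi_{jt}(\vartheta)\vartheta(X_t).$$
Let $b_n\to\infty$, as slowly as we please, and set
$$I_t=I_t^1\cap[\tilde\theta_t\pm b_n\varrho_n].$$
The length of $I_t$ never exceeds $2b_n\varrho_n$. Its construction uses $p$ and $L$, but no information on the covariate process.

THEOREM 4.1. *Suppose Assumption* 4 *holds with $\nu=1/(2p+d)$, and let $0<\gamma<1$.*

(i) *We have*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_0}P(\theta(X_{n+1})\in I_{n+1})\ge1-\gamma.$$

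(ii) *If $J/n\to\infty$, then for every $\varepsilon>0$,*
$$\sup_{P\in\mathcal P}P\Big(\frac1J\sum_{t=n+1}^{n+J}I\{\theta(X_t)\notin I_t\}>\gamma+\varepsilon\Big)\to0.$$

(iii) *Under the assumptions of Theorem* 2.2, *the endpoints of $I_{n+1}$ differ from those of $I^0_{n+1}$ by $o_p(\varrho_n)$.*

LEMMA 4.1. *For $J\ge n$ and every law in $\mathcal P$,*
$$\frac1J\sum_{t=n+1}^{n+J}E(\tilde\theta_t-\theta(X_t))^2\le C\varrho_n^2.$$

PROOF. Put $\delta_i(\vartheta)=\vartheta(X_i)-\theta(X_i)$ and $l_i(\vartheta)=\rho(\epsilon_i-\delta_i)-\rho(\epsilon_i)$. Then $|l_i|\le|\delta_i|\le2L$ and
$$E(l_i\mid\mathcal S_i)=\int_0^{\delta_i}(G(X_i,v)-\tau)\,dv.$$
Assumption 3 and monotonicity give $|v|/(2L^3)\le|G(x,v)-\tau|\le L|v|$ for $|v|\le2L$. Using also $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get
$$2\lambda\delta_i^2\le E(l_i\mid\mathcal S_i)\le L\delta_i^2,\qquad E(e^{-\lambda l_i}\mid\mathcal S_i)\le1-\lambda^2\delta_i^2 .$$

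Fix $j$, and let $Z_t$ be the average over $\mathcal N$ of $\exp(-\lambda\sum_{i=j}^{t-1}l_i)$. Then $Z_j=1$ and $Z_{t+1}/Z_t=\sum_\vartheta\pi_{jt}e^{-\lambda l_t}$. Since $\log y\le y-1$,
$$\lambda^2\sum_{t=j}^{j+n-1}E\sum_\vartheta\pi_{jt}\delta_t^2\le-E\log Z_{j+n}\le\log\#\mathcal N+\lambda Ln\varrho_n^2\le Cn\varrho_n^2.$$
In the second inequality we kept only the member of $\mathcal N$ closest to $\theta$. Apply Jensen's inequality to $\tilde\theta_t$, and sum over the at most $J+n$ values of $j$ which occur. □

PROOF OF THEOREM 4.1. If $\theta(X_t)\notin I^1_t$, then
$$\Phi(-|T_t|)+C_0D_t^{1/3}\le\gamma/2.$$
Theorem 2.1, applied at level $\gamma/2$ with both signs, gives (i) and (ii) for $I_t^1$. By Lemma 4.1, the expected proportion of $t$ with $|\tilde\theta_t-\theta(X_t)|>b_n\varrho_n$ is $O(b_n^{-2})$. Under stationarity this proportion equals the probability at $t=n+1$. This proves (i) and (ii).

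In (iii), (2.4), (3.15) and Lemma 4.1 show that $\hat\sigma_{n+1}$, $\bar B_{n+1}$, $\hat\theta_{n+1}-\theta(X_{n+1})$ and $\tilde\theta_{n+1}-\theta(X_{n+1})$ are all $O_p(\varrho_n)$. Since $D_{n+1}\to0$ in probability, the endpoints of $I^1_{n+1}$ and $I^0_{n+1}$ differ by $o_p(\varrho_n)$. Since $b_n\to\infty$, $I_{n+1}=I^1_{n+1}$ with probability tending to one. □
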